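# Median Prices and the Cost of High Confidence in Online Combinatorial Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller with $m$ items learns item prices from samples of $n$ independent buyers, who then arrive one at a time and buy their favorite remaining bundles. For XOS buyers with unbounded values, Dütting, Kesselheim, Lucier, Reiffenhäuser, and Singla learn a price vector that is $(2+\epsilon)$-competitive with high probability. It consists of *median prices*, under which every item sells about half the time, and finding it takes exponential time. Rubinstein and Singla obtain the same ratio in polynomial time, but in expectation over a random price vector. We ask whether efficiency and high confidence can be had together.

Our first result is that they cannot, at any constant ratio. Learning an $O(1)$-competitive price vector with high probability takes $2^{m^{\Omega(1)}}$ value, demand, or XOS queries, however many samples are available. Polynomially many queries do not even give the ratio $m^{c/\log\log m}$, for some constant $c>0$. Our second result is that approximating median prices within a small constant is PPAD-hard for independent unit-demand buyers who each want at most two items. This case was believed to be solvable by an ascending auction.

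## 1 Introduction

Posting prices is the simplest way to run an online combinatorial auction. The seller fixes one price per item, and each arriving buyer takes a utility-maximizing bundle of what is left. Feldman, Gravin, and Lucier [FGL15] showed that, for independent XOS buyers, suitable prices achieve half of the expected optimal welfare. Their prices are means, so they can be estimated efficiently when values are suitably bounded.

Without such a bound, a mean may be dominated by events that no sample contains. Dütting, Kesselheim, Lucier, Reiffenhäuser, and Singla [DKL+24] therefore introduced median prices. These also achieve half of the optimum, and $\mathrm{poly}(m,\log n,1/\epsilon,\log(1/\delta))$ samples suffice to approximate them with probability $1-\delta$. They left efficient computation for XOS buyers open. Rubinstein and Singla [RS26] then avoided median prices by learning a lottery over price vectors. Their mechanism is $(2+\epsilon)$-competitive, runs in polynomial time, and uses $O(\log\log m)$ samples.

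The two guarantees differ for a seller who learns prices once and keeps them for many markets. The first says that the learned vector is almost certainly good. The second is compatible with the vector being worthless nearly half of the time. In most learning problems, repetition and validation close such a gap. We ask whether anything closes it here:

> *Can an efficient algorithm learn one price vector that is competitive with high probability? If the ratio $2+\epsilon$ is too much to ask, is any constant possible?*

We give two negative answers.

1. *XOS buyers.* No constant ratio is possible, unconditionally. In particular, median prices cannot be computed efficiently even to very coarse accuracy, which settles the computational question of [DKL+24].
2. *Unit-demand buyers.* Median prices are PPAD-hard at constant accuracy. It follows that learning $(2+\epsilon)$-competitive prices with high probability in fully polynomial time is PPAD-hard as well.

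Both results concern a single vector of static, anonymous item prices. We call an algorithm *$\alpha$-reliable* if, with probability at least $1-1/(4m)$, it outputs prices that achieve an $\alpha$ fraction of the expected optimal welfare.

### 1.1 Why the Median Is Forced for a Single Item

Suppose that the samples show a first buyer whose value is always close to $1$, and a second buyer whose value is $0$. To get half of the welfare, the seller must sell to the first buyer about half of the time or more. But the second buyer might have an enormous value with a probability too small to observe, as in an example of [DKL+24]. To guard against this, the seller must also keep the item about half of the time or more.

With many items, the hidden value could be on any one of them. A lottery only has to leave each item unsold on average over its price vectors. A single vector must do so for all items at once, while still selling many of them. We show that finding such a vector requires solving a hard fixed-point problem.

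### 1.2 XOS Buyers

**Theorem 1.1.** *For every constant $\alpha\in(0,1/2]$, an $\alpha$-reliable algorithm for XOS buyers needs $2^{m^{\Omega(1)}}$ queries for infinitely many $m$. Moreover, for some constant $c>0$, no algorithm with $\mathrm{poly}(n,m)$ queries is $\alpha$-reliable for $\alpha=m^{-c/\log\log m}$. The same bounds hold for finding $\alpha$-median prices with probability $2/3$.*

The main obstacle is that the seller may price almost all items out of the market. This destroys any reduction that relies on particular items for particular tasks.

**Sparse Selection.** We divide the items into pools. The buyers jointly select a few pools and buy all the cheap items in them. The selection must be sparse, or it would itself supply the seller with enough sales. It must also catch some fixed cheap pool almost surely, although the buyers observe the prices only with noise. No rule can always do both, because median prices exist. We build a rule that fails only when the prices encode an approximate Nash equilibrium of a given game.

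**Writing to the Inventory.** Independent buyers communicate only through the items they leave behind, and the seller can imitate any fixed signal by withholding items. Each of our buyers therefore measures the stock of a pool, and then buys just enough to set the parity of the rounded stock. This overwrites whatever the seller arranged.

### 1.3 Unit-Demand Buyers

**Theorem 1.2.** *There is a constant $\epsilon>0$ such that finding $(1/2-\epsilon)$-median prices is PPAD-hard. This holds for independent unit-demand buyers with explicitly given distributions, each of whom values at most two items.*

**Corollary 1.3.** *Unless PPAD has randomized polynomial-time algorithms, no algorithm for unit-demand buyers is $(1/2-\epsilon')$-reliable in time $\mathrm{poly}(n,m,1/\epsilon')$ for all $\epsilon'>0$.*

**Limitations of Ascending Prices.** Theorem 4.9 of [DKL+24] proposes a fully polynomial ascending algorithm for unit-demand buyers. Its statement mentions a distribution over prices, but its proof returns one price vector. By Theorem 1.2, that guarantee for one vector would give randomized polynomial-time algorithms for PPAD.

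The proof assumes that when a price increase makes a buyer switch, a raised item loses a sale and another item gains one. Later buyers can undo this. Let buyer 1 value items $(A,B,C)$ at $(3,2,0)$, let buyer 2 value them at $(5,0,1)$, and let $p_B=p_C=1/2$. Raising $p_A$ from $1$ to $2$ changes the sold set from $\{A,C\}$ to $\{A,B\}$. The lost sale is that of $C$, whose price did not move. The existence, welfare, and sample bounds of [DKL+24] are unaffected.

**Amplifying a Weak Effect.** Our reduction sends signals through this side effect. With independent buyers, a single use of it is weaker than the change in demand that causes it. We amplify it by forcing one change in demand to travel along a chain of items, and collecting a side effect at many points of the chain.

### 1.4 Further Related Work

**Prophet Inequalities from Samples.** The single-item median rule is due to Samuel-Cahn [SC84]. Without incentive constraints, one sample suffices for XOS buyers [DKL+24, CD26], even for the ratio $2$ [CZ26]. The closest works to ours are [DKL+24] and [RS26]. The latter views median prices as Nash equilibria of a game among the items, and learns an analogue of a correlated equilibrium instead. Our reductions go in the opposite direction, from games to prices. We know of no earlier computational lower bound for median prices or for reliable pricing.

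**Hardness of Equilibria.** Walrasian prices for unit-demand buyers can be found by ascending auctions [KC82]. Hardness is known for other notions, such as item-bidding equilibria [DFK15], throttling equilibria [CKK21], and Fisher equilibria [DFHM24]. We reduce from results of [BR17] and [DFHM22]. Sparse selection is related to the approximate Sperner problem, which Gao, Roghani, Rubinstein, and Saberi [GRRS24] proved hard by a recursion at exponential precision. Our recursion is different, since buyers measure prices only to polynomial precision. Encoding a bit in the parity of a rounded quantity is quantization index modulation [CW01].

## 2 Preliminaries

**Posted Prices.** Valuations are normalized, monotone, and independent across buyers. A valuation is *XOS* if it is a maximum of nonnegative additive functions, and *unit-demand* if $v(S)=\max_{e\in S}v(\{e\})$. Given $\mathbf p\in\mathbb R_+^m$, the buyers arrive in a fixed order, and each takes an available bundle maximizing $v(S)-p(S)$. Ties are broken by any fixed rule. Prices are *$\alpha$-good* if their expected welfare is at least $\alpha$ times the expected optimum.

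**Median and Safe Prices.** Let $\pi_e$ be the probability that item $e$ sells. As in [DKL+24], prices are *$\alpha$-median* if $\pi_e\le1-\alpha$ for all $e$, and $\pi_e\ge\alpha$ whenever $p_e>0$. We call them *$\alpha$-safe* if
$$\max_e\pi_e\le1-\alpha\qquad\text{and}\qquad \frac1m\sum_e\pi_e\ge\alpha .$$

**Oracle Access.** An algorithm draws finitely many sample profiles, their number being fixed in advance. It may ask a sampled valuation for the value of a bundle, for a demanded bundle at given prices, or for an additive function supporting a bundle. Its computation is otherwise unrestricted. It is *$\alpha$-reliable* for a class of valuations if, on every product distribution over that class, its output is $\alpha$-good with probability at least $1-1/(4m)$.

**Lemma 2.1.** *Let $D$ be a product distribution over bounded XOS (or unit-demand) valuations with $m\ge3$. Append a last buyer of value zero, and run an algorithm that is $\alpha$-reliable for that class. With probability at least $2/3$, its output is $\alpha$-good for $D$ and satisfies $\pi_e\le1-\alpha$ under $D$ for every $e$.*

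*Proof.* Let $K$ bound the welfare under $D$, and let $k$ be the number of samples. Fix an item $e$ and numbers $\kappa,\lambda\in(0,1)$. Modify the last buyer so that, with probability $\lambda$, she has value $H>K/(\kappa\lambda)$ for $e$. The expected optimum is now at least $\lambda H$. Prices with $\pi_e\ge1-\alpha+\kappa$ have expected welfare at most $K+\lambda H(\alpha-\kappa)<\alpha\lambda H$, so they are not $\alpha$-good.

The modification changes the samples by at most $k\lambda$ in total variation. Hence, without it, the algorithm outputs such prices with probability at most $1/(4m)+k\lambda$. Letting $\lambda\to0$ and then $\kappa\to0$ gives $\Pr[\pi_e>1-\alpha]\le1/(4m)$. A union bound gives total failure probability at most $(m+1)/(4m)\le1/3$. ∎

**Weak Equilibria.** Consider an $n$-player game with actions $\{0,1\}$ and payoffs in $[0,1]$. A mixed profile is a *$\gamma$-weak equilibrium* if at most $\gamma n$ players can gain more than $\gamma$ by deviating.

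**Theorem 2.2** (Babichenko and Rubinstein [BR17]). *There is a constant $\gamma>0$ such that, if each player knows only her own payoffs, every randomized protocol that finds a $\gamma$-weak equilibrium with probability $2/3$ communicates $2^{\Omega(n)}$ bits.*

We fix such a constant $\gamma\le1/2$.

## 3 A Query Lower Bound for XOS Buyers

In this section we prove Theorem 1.1 through the following more precise statement. Here $n$ is the number of players in the game.

**Theorem 3.1.** *There is a constant $C$ such that, for all large $n$ and all $\alpha\in[2^{-\sqrt n},1/2]$, there is a family of markets with $n+1$ independent XOS buyers, bounded values, and $m$ items, where $1/\alpha\le m\le n^{C\log(1/\alpha)}$, with the following properties.*

1. *Finding $\alpha$-safe prices with probability $2/3$ takes $2^{\Omega(n)}$ queries.*
2. *All $\alpha$-median prices are $\alpha$-safe. So are all $2\alpha$-good prices with $\max_e\pi_e\le1-\alpha$.*

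Throughout the section, fix a game and put
$$T=\Big\lceil\frac2\gamma\ln\frac4\alpha\Big\rceil,\qquad d=(2n)^T,\qquad \mu_t=\frac\alpha4\Big(\frac\gamma8\Big)^t,\qquad \eta=\frac{\gamma\mu_T}{n}.$$
Note that $(1-\gamma/2)^T\le\alpha/4$ and $\eta\le\mu_T\le\alpha/64$.

### 3.1 Sparse Selection

Consider the tree of depth $T$ in which each internal node $z$ has a child $(z,i,a)$ for every player $i$ and action $a$. Its leaves are numbered $1,\dots,d$. For $x\in\mathbb R_+^d$, let $X_z$ be the largest $x_j$ over the leaves $j$ in the subtree of $z$. An internal node $z$ of depth $t$ defines a mixed profile $y^z$ by
$$y^z_i(a)=\frac{X_{z,i,a}+\mu_{t+1}}{X_{z,i,0}+X_{z,i,1}+2\mu_{t+1}} .$$
We call these profiles, of which there are fewer than $d$, the *candidates* of $x$.

Each player holds her own estimate $\hat x\in\mathbb R_+^d$ of $x$, and computes $\hat X$ and $\hat y$ from it.

> **Selection Rule.** Let $z$ be an internal node of depth $t$, and let $\tau=\mu_t/4$. Player $i$ *approves* the child $(z,i,a)$ if at least one of the following holds for her estimate.
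>
> (A) Against $\hat y^z$, action $a$ pays her strictly less than action $1-a$.
>
> (B) $\hat X_{z,i,a}\ge3\tau$, and more than $\gamma n$ players $k$ have $\hat X_{z,k,0}+\hat X_{z,k,1}\le2\tau$.
>
> She *vetoes* a leaf if its path from the root contains a child $(z,i,a)$ that she does not approve. A leaf *survives* if nobody vetoes it.

**Lemma 3.2.** *Suppose that all estimates are within $\eta$ of $x$ in every coordinate.*

1. *At most $\alpha d/4$ leaves survive.*
2. *Suppose also that $\max_jx_j\ge\alpha/4$ and that no candidate of $x$ is a $\gamma$-weak equilibrium. Then some leaf $j^\ast$ with $x_{j^\ast}\ge\mu_T$ survives, and $j^\ast$ can be chosen as a function of $x$ and the game alone.*

### 3.2 The Market and Proof Overview

Let $u$ be the smallest even integer with $u\ge20d/\eta$. There is one pool $P_j$ of $s=u^{15}$ items for each leaf $j$. Thus $m=ds$, which lies in the range stated in Theorem 3.1. Put
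$$r=u^{12},\qquad \Theta=m^4,\qquad \mathrm{bit}(N)=\lfloor N/r\rfloor \bmod 2 .$$
Buyers $1,\dots,n$ are *readers*, one for each player. Buyer $n+1$ is the *collector*.

**Labels and Weights.** Each buyer gives each item $e$ a label and a weight $\theta_e$, independently over buyers and items.

| Label | Probability | Weight |
|---|---|---|
| meter | $u^{-5}$ | $U[\Theta,2\Theta]$ |
| probe (readers only) | $u^{-1}$ | $U[0,1]$ |
| plain | the rest | $U[-2,-1]$ for readers, $U[0,1/2]$ for the collector |

For a bundle $S$, let $N_j(S)$ be $u^5$ times the number of meters in $S\cap P_j$, and let $B_j(S)$ be the number of probes in $S\cap P_j$.

**Scores.** Reader $i$ associates with $S$ the estimate $\hat x_j(S)=B_j(S)/u^{14}$. Her *message* $\beta_j(S)$ is $1$ if both of the following hold, and $0$ otherwise:

- player $i$ does not veto $j$ on the estimate $\hat x(S)$;
- $i=1$ or $\mathrm{bit}(N_j(S))=1$.

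Her *quota* is the integer $k_j(S)\in\{0,\dots,2r-1\}$ with
$$N_j(S)-B_j(S)-k_j(S)\equiv r\beta_j(S)+r/2 \pmod{2r}. \tag{1}$$
The scores of reader $i$ and of the collector are
$$w_i(S)=\theta(S)+10r\cdot\big|\{j: S\cap P_j\text{ has exactly }k_j(S)\text{ plain items}\}\big|,$$
$$w_{n+1}(S)=\theta(S)+2\sum_j\mathrm{bit}(N_j(S))\,|S\cap P_j| .$$
We call the second term of a score its *bonus*. Every bonus lies in $[0,2m]$, and a reader's bonus is at most $10rd$. All scores have absolute value at most $W=3\Theta m$.

**Valuations.** We turn scores into XOS valuations by a standard padding. Let $c_0=2mW$ and $b=(n+1)(c_0+W)/\alpha$. Define $v_i(\emptyset)=0$ and
$$v_i(S)=b|S|+c_0+w_i(S)\qquad(S\ne\emptyset).$$
This is monotone because $b\ge2W$. For $2\le k\le m$ we have $(c_0-W)/(k-1)\ge(c_0+W)/k$, so the average value $v_i(S)/|S|$ does not increase as $S$ grows. Hence the additive function that spreads $v_i(S)$ evenly over $S$ is bounded by $v_i$ on every bundle. So $v_i$ is XOS, and we let the XOS oracle return this function. Given the labels, the weights are independent and atomless, so at any prices ties have probability zero.

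**Reading Prices.** Write $q_e=p_e-b$ for the net price of $e$, and let $\psi(q)=\Pr[U[0,1]>q]$. The *cheapness* of pool $j$ is
$$x_j=\frac1s\sum_{e\in P_j}\psi(q_e).$$
The next lemma says that the market carries out the selection rule. In it, player $i$'s estimate is $\hat x(S)$ for the bundle $S$ that reader $i$ buys.

**Lemma 3.3.** *Fix prices with $\max_e\pi_e<1$. Then $q_e>0$ for all $e$, and with probability at least $1-\eta$ all of the following hold.*

1. *All estimates are within $\eta$ of $x$ in every coordinate.*
2. *The fraction of items sold is at most $2\eta+2\max_jx_j$ plus the fraction of leaves that survive.*
3. *If $j$ survives and $x_j\ge\eta$, then every $e\in P_j$ with $q_e<1$ is sold.*

The two lemmas give the theorem.

*Proof of Theorem 3.1.* We start with part 2. Median prices are positive by Lemma 3.3, so they are safe. The optimum is at least $bm$, while an allocation of $\ell$ items has welfare at most $b\ell+\alpha b$. Hence $2\alpha$-good prices have $\sum_e\pi_e\ge2\alpha m-\alpha\ge\alpha m$.

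For part 1, let $\mathbf p$ be $\alpha$-safe. Lemma 3.3(1,2) and Lemma 3.2(1) give
$$\alpha\le\frac1m\sum_e\pi_e\le3\eta+2\max_jx_j+\frac\alpha4,$$
so $\max_jx_j\ge\alpha/4$. Suppose that no candidate of $x$ is a $\gamma$-weak equilibrium, and take $j^\ast$ from Lemma 3.2(2). Since $x_{j^\ast}\ge\eta>0$, its pool contains an item with $q_e<1$. By Lemma 3.3(3), this item sells with probability at least $1-\eta>1-\alpha$, a contradiction. So some candidate is a $\gamma$-weak equilibrium.

Now take an algorithm that finds safe prices with $Q$ queries. The players simulate it, using public coins for its randomness and for all labels and weights. Given these coins, reader $i$'s valuations depend only on player $i$'s payoffs. Player $i$ answers a demand query by announcing a bundle, and a value or XOS query by announcing the number of quotas met. Each answer takes at most $m$ bits.

The output prices determine the candidates. For each candidate, every player announces whether she can gain more than $\gamma$. This finds a weak equilibrium with probability $2/3$ using $Qm+nd$ bits. Since $m=2^{O(\sqrt n\log n)}$, Theorem 2.2 gives $Q=2^{\Omega(n)}$. ∎

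*Proof of Theorem 1.1.* Apply Theorem 3.1 with $\alpha/2$ in place of $\alpha$. By Lemma 2.1, an $\alpha$-reliable algorithm finds $(\alpha/2)$-safe prices with probability $2/3$, and so does an algorithm for $\alpha$-median prices. For constant $\alpha$ we have $n=m^{\Omega(1)}$, which gives the first claim.

For the second, take $\alpha/2=2^{-\sqrt n}$. Then $\sqrt n\le\log m\le C\sqrt n\log n$. So $2^{\Omega(n)}$ is superpolynomial in $n$ and $m$, and $m^{-c/\log\log m}\ge\alpha$ for a small enough constant $c$. ∎

### 3.3 Proof of Lemma 3.2: Selecting Few Pools

At a node $z$ of depth $t<T$ we have $\mu_{t+1}=\gamma\tau/2$ and $\eta\le\gamma\mu_{t+1}/n\le\tau/4$. Write $L_k=X_{z,k,0}+X_{z,k,1}$.

For part 1, condition (A) approves at most one of each player's two children. If nobody uses (B) at $z$, then at most half of the children are approved. If somebody does, then more than $\gamma n$ players $k$ have $L_k\le2\tau+2\eta$. The own estimate of such a player satisfies $\hat X_{z,k,a}\le2\tau+3\eta<3\tau$, so she approves at most one child. In both cases at most a $1-\gamma/2$ fraction of the children is approved. Hence at most $(1-\gamma/2)^Td\le\alpha d/4$ leaves survive.

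For part 2, we walk down from the root, maintaining $X_z\ge\mu_t=4\tau$. Each step depends only on $x$ and the game.

*Case 1: more than $\gamma n$ players have $L_k<\tau$.* Move to a child with $X_{z,i,a}=X_z$. Player $i$ estimates this quantity as at least $4\tau-\eta\ge3\tau$. She estimates each of the small $L_k$ as at most $\tau+2\eta\le2\tau$. So she approves by (B).

*Case 2: at most $\gamma n$ players have $L_k<\tau$.* Since $y^z$ is not a weak equilibrium, some player $i$ with $L_i\ge\tau$ can gain more than $\gamma$. Her gain is the probability of her worse action $a$ times the payoff gap between her actions. Both factors are at most $1$, so both exceed $\gamma$. Thus
$$X_{z,i,a}>\gamma\tau-\mu_{t+1}=\mu_{t+1},$$
and we move to $(z,i,a)$.

It remains to check that she approves. The two partial derivatives of $y^z_k(a)$ have absolute values summing to at most $1/(2\mu_{t+1})$. So each player's probabilities in $\hat y^z$ and $y^z$ differ by at most $\eta/(2\mu_{t+1})\le\gamma/(2n)$. Each expected payoff therefore changes by at most $\gamma/2$, and the gap stays positive. So she approves by (A). ∎

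### 3.4 Proof of Lemma 3.3: Writing to the Inventory

Suppose that $q_e\le0$ and that $e$ reaches the collector. Adding $e$ to any bundle almost surely increases her utility. For the empty bundle this holds because $c_0>W$. For other bundles, a meter adds at least $\Theta$ and costs at most $2m$ in bonus, while a plain item adds positive weight and costs no bonus. So $\pi_e=1$. We conclude that all net prices are positive.

Let $\varphi(q)=\Pr[U[\Theta,2\Theta]>q]$. The *stock* of pool $j$ in a set $M$ of available items is $\Phi_j(M)=\sum_{e\in M\cap P_j}\varphi(q_e)$.

**The Good Event.** Fix a buyer and a pool $j$. Condition on the set $M$ available to her, which is independent of her labels and weights. Each of the following five counts is a sum of independent indicators:

- the meters in $P_j$, with mean $u^{10}$;
- the meters in $M\cap P_j$ with $\theta_e>q_e$, with mean $u^{-5}\Phi_j(M)\le u^{10}$;
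- the probes in $P_j$, with mean $u^{14}$;
- for each of $h=\pm1/u$, the probes in $M\cap P_j$ with $\theta_e>q_e+h$, with mean $u^{-1}\sum_{e\in M\cap P_j}\psi(q_e+h)\le u^{14}$.

The probe counts are needed for readers only. We require all meter counts to be within $u^6$ of their means, and all probe counts to be within $u^8$. We also require that no meter has $|\theta_e-q_e|\le2m$. By Chebyshev's inequality and a union bound, some requirement fails with probability at most
$$\frac{5(n+1)d}{u^2}+\frac{4(n+1)m^2}{\Theta}\le\eta .$$
Assume from now on that none fails.

**Comparing Bundles.** Let a buyer take $S\subseteq M$, and write $U=w-q$ for her score minus net price. If $S\neq\emptyset$, fix an item $e_0\in S$. Then $S$ maximizes $U$ among the available bundles containing $e_0$. If $S=\emptyset$, then it maximizes $U$ among all available bundles, because $c_0\ge W$, and all mentions of $e_0$ can be ignored.

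Call an available meter or probe $e\ne e_0$ *wrong* if it is bought although $\theta_e<q_e$, or left although $\theta_e>q_e$. Correcting all wrong items cannot increase $U$. Therefore the sum of $|\theta_e-q_e|$ over the wrong items is at most the largest possible bonus. In particular no meter is wrong, so
$$|N_j(S)-\Phi_j(M)|\le u^{11}+u^5 . \tag{2}$$
For a reader, at most $10rdu$ wrong probes have $|\theta_e-q_e|\ge1/u$.

**Readers Buy Little.** Fix the meters and probes in a reader's bundle. This fixes her quotas, and her choice of plain items separates over the pools. Every plain item has $\theta_e-q_e<0$. So in each pool she buys either exactly her quota of plain items, or none except possibly $e_0$. In total she takes at most $2u^{10}+2u^{14}+2r\le3s/u$ items from a pool. All readers together take at most $3ns/u\le\eta s/4$.

**Estimates Are Accurate.** The count $B_j(S)$ lies between the two probe counts for $h=\pm1/u$, up to an error of $10rdu+1$. Since $\psi$ is $1$-Lipschitz,
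$$\Big|\hat x_j(S)-\frac1s\sum_{e\in M\cap P_j}\psi(q_e)\Big|\le\frac1u+\frac{u^8+10du^{13}+1}{u^{14}}\le\frac{12d}u\le\frac{3\eta}4 .$$
Earlier readers removed at most $\eta s/4$ items from the pool, so $|\hat x_j(S)-x_j|\le\eta$. This proves part 1.

**Messages Arrive.** Call a pool *open* if it initially has at least $\eta s$ items with $q_e\le3$. In an open pool, a reader finds at most $\eta s/4$ of these items sold, and labels at most $\eta s/4$ of them as meters or probes. At least $\eta s/2\ge2r$ are thus available and plain. Each has $q_e-\theta_e\le5$, so filling the quota costs less than the bonus $10r$ that it earns. Hence she buys exactly $k_j(S)$ plain items in the pool, unless $k_j(S)=0$ and she buys only $e_0$.

Every probe or plain item $e\ne e_0$ in her bundle has $q_e\le1+2m$, or she would drop it. So it has $\varphi(q_e)=1$. She buys at most $2u^{10}$ meters in the pool. Together with (2), this gives
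$$\big|\Phi_j(M\setminus S)-\big(N_j(S)-B_j(S)-k_j(S)\big)\big|\le2u^{11}.$$
Let $S'$ be the next buyer's bundle. By (2) again, $N_j(S')$ is within $4u^{11}<r/2$ of the left side of (1). Therefore $\mathrm{bit}(N_j(S'))=\beta_j(S)$. By induction over the readers, the collector's bit in an open pool $j$ is $1$ exactly when $j$ survives.

**The Collector.** Her meters fix her bits. In a pool with bit $\beta$, she buys an available plain item $e\ne e_0$ if $q_e<\theta_e+2\beta$, and only if $q_e\le\theta_e+2\beta$.

In a pool that is not open, this accounts for fewer than $\eta s$ items. In an open pool that does not survive, it accounts only for items with $q_e\le1/2$, of which there are at most $2x_js$. The readers' purchases, the collector's meters, and her item $e_0$ add at most $\eta s$ items per pool. This proves part 2.

Finally, a pool with $x_j\ge\eta$ is open. If it survives, the collector's bit is $1$, and she takes every remaining item in it with $q_e<1$, whether meter or plain. This proves part 3. ∎

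## 4 PPAD-Hardness for Unit-Demand Buyers

In this section we prove Theorem 1.2 and then derive Corollary 1.3.

### 4.1 Pure-Circuit

An instance of Pure-Circuit has a set $V$ of nodes, each of which is the output of exactly one gate. A solution assigns $0$, $1$, or $\bot$ to every node, subject to the following constraints.

- NOR, with inputs $u,v$ and output $w$: if both inputs are $0$ then $w$ is $1$, and if some input is $1$ then $w$ is $0$.
- PURIFY, with input $u$ and outputs $v,w$: at least one output is in $\{0,1\}$, and if $u$ is in $\{0,1\}$ then both outputs equal it.

**Theorem 4.1** (Deligkas, Fearnley, Hollender, and Melissourgos [DFHM22, Theorem 2.1]). *Finding a solution of Pure-Circuit is PPAD-complete.*

Trees of PURIFY gates copy the values $0$ and $1$. So we may assume that every node is the input of at most one gate.

Give each node an affine function of $y\in[-1,1]^V$. For a NOR gate, let $z_w=-2y_u-2y_v-2$. For a PURIFY gate, let $z_v=4y_u+2$ and $z_w=4y_u-2$. It suffices to find $y$ such that, for every node $w$,
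$$z_w(y)\ge2\ \Rightarrow\ y_w=1,\qquad\quad z_w(y)\le-2\ \Rightarrow\ y_w=-1. \tag{3}$$
Indeed, read $y_w=1$ as $1$, read $y_w=-1$ as $0$, and read everything else as $\bot$. The constraints triggered by inputs in $\{0,1\}$ follow by substitution. In a PURIFY gate, $y_u\ge0$ forces $y_v=1$, and $y_u\le0$ forces $y_w=-1$.

Write $z_w=c_w+\sum_ua_{uw}y_u$. Then $\sum_w|a_{uw}|\le8$ and $\sum_u|a_{uw}|\le4$.

### 4.2 The Market and Proof Overview

Let $\rho>0$ be a small rational constant, and let $\epsilon=\rho^2$. All constants hidden in $O(\cdot)$ below are absolute.

Fix any $b\ge0$. We state all nonzero values, and all prices $q=p-b$, net of $b$. An absent buyer has value zero for everything, and all random choices are independent.

Each node $u$ has a *head* item $u_0$ and *chain* items $u_1,\dots,u_{64}$. There are three kinds of buyers.

**Links.** For $0\le i<64$, link $(u,i)$ has independent values $U[1000,1001]$ for its *left* item $u_i$ and its *right* item $u_{i+1}$. Link $(u,64)$ has value $U[99,101]$ for its left item $u_{64}$, and its right option is to buy nothing.

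Let $\kappa_i=9/32$ for even $i<64$, and $\kappa_i=3/8$ otherwise. Link $(u,i)$ is present with probability $\rho/\kappa_0$ if $i=0$, and $2\rho/\kappa_i$ if $i\ge1$.

For each $w$, reserve $4|a_{uw}|$ of the $32$ odd links of $u$, using distinct links for distinct $w$. Each reserved link has one *tap for $w$*. This is its right item if $a_{uw}>0$, and its left item if $a_{uw}<0$.

**Regulars.** Each item has a regular, who is present with probability $1/4$ and values it at $U[2000,2001]$. If the item is a tap for $w$, she also values the head $w_0$ at $U[1000,1001]$.

**Closers.** Each item $e$ has a closer, who is always present and wants only $e$. Her value is $U[200,201]$ with probability $h_e$, and $U[1,2]$ otherwise. We choose $h_e$ in Section 4.3.

The odd links arrive first, then the regulars, then the even links, and then the closers. At positive prices, ties have probability zero. (No unit-demand distribution can avoid ties over free items.)

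Fix $(1/2-\epsilon)$-median prices, and put $q_{u_{65}}=100$ by convention. Let $t_{u,i}$ be the probability that link $(u,i)$, if present, prefers its right option to its left, minus the probability of the reverse. It has the sign of $q_{u_i}-q_{u_{i+1}}$, and it equals $\pm1$ when this difference is at least $1$ in absolute value. Define *flows*
$$y_u=F_{u,0}=t_{u,0},\qquad F_{u,i}=2t_{u,i}\quad(1\le i\le64),$$
and *excesses*
$$E_{u_i}=F_{u,i-1}-F_{u,i}\quad(1\le i\le64),\qquad E_{w_0}=c_w-y_w+\frac14\sum_{(u,i)\text{ reserved for }w}\operatorname{sign}(a_{uw})F_{u,i}.$$

The first lemma says that median prices nearly cancel each excess, unless the price is extreme. The second says that a chain repeats the flow at its head. Let $\zeta=1/1000$.

**Lemma 4.2.** *For small enough $\rho$ and suitable rational $h_e$, every item has $1<q_e\le201$. Moreover, $q_e\le200$ implies $E_e\le\zeta$, and $q_e\ge2$ implies $E_e\ge-\zeta$.*

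**Lemma 4.3.** *For every node $u$ and $1\le i\le64$, we have $36<q_{u_i}<164$ and $|F_{u,i}-y_u|\le64\zeta$.*

*Proof of Theorem 1.2.* At most $16$ links are reserved for $w$. So Lemma 4.3 gives
$$\big|E_{w_0}-(z_w(y)-y_w)\big|\le256\zeta.$$
If $z_w(y)\ge2$, then $E_{w_0}\ge1-256\zeta>\zeta$. Hence $q_{w_0}>200>q_{w_1}+1$, and $y_w=1$. If $z_w(y)\le-2$, then $E_{w_0}<-\zeta$. Hence $q_{w_0}<2<q_{w_1}-1$, and $y_w=-1$. So $y$ satisfies (3). Both the market and the map from prices to $y$ are computable in polynomial time. ∎

### 4.3 Proof of Lemma 4.2: Sale Probabilities to First Order

An item with $q_e\le1$ sells with probability one, because of its closer. So $q_e>1$ for all $e$.

If $q_e>201$, the closer never buys. A chain item is wanted by only three other buyers, namely its regular and two links. It would therefore sell with probability at most $1/4+O(\rho)<1/2-\epsilon$. So chain items have $q_e\le201$.

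It follows that the regular of a tap prefers the tap to the head. She turns to the head only if an odd link has taken the tap. A head with $q_e>201$ would thus also sell with probability at most $1/4+O(\rho)$. This proves the price bounds.

Let $s_e$ be the probability that $e$ sells before the closers arrive. The odd links have disjoint item sets, and so do the even links. So this event depends on at most $18$ links: the even link containing $e$, the odd links sharing an item with that link, and, if that link contains a head $w_0$, the links reserved for $w$. Two or more of these are present with probability $O(\rho^2)$.

If none is present, $e$ sells before the closers with probability $1/4$. A single present link changes these probabilities as follows.

- An odd link adds $3/4$ for its preferred item. If that item is a tap for $w$, it also adds $3/16$ for $w_0$. This is the probability that the tap's regular is present and the head's regular is absent.
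- An even link with $i<64$ adds $3/4$ for its preferred item and $3/16$ for its other item.
- Link $(u,64)$ adds $3/4$ for $u_{64}$ if it prefers buying.

A link prefers its right option with probability $(1+t_{u,i})/2$. Up to terms that do not depend on the prices, a present link therefore adds $\kappa_it_{u,i}$ for its right item and subtracts the same for its left item. If it is reserved for $w$, it also adds $\operatorname{sign}(a_{uw})\kappa_it_{u,i}/4$ for $w_0$. Multiplying by the probabilities of presence and summing gives
$$s_e=\sigma_e+\rho E_e+O(\rho^2).$$
Here $\sigma_e=1/4+O(\rho)$ is a rational number that collects the price-independent terms, including $-\rho c_w$ when $e=w_0$.

Choose $h_e$ so that $(1-\sigma_e)(1-h_e)=1/2$. If the closer wanted $e$ with probability exactly $h_e$, we would have
$$\pi_e-\tfrac12=(1-h_e)(s_e-\sigma_e).$$
If $q_e\le200$, she wants it with probability at least $h_e$, so this holds with "$\ge$". Since $1-h_e\ge1/2$, we get $s_e-\sigma_e\le2\epsilon$. If $q_e\ge2$, she wants it with probability at most $h_e$, and we get $s_e-\sigma_e\ge-2\epsilon$ in the same way.

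As $\epsilon=\rho^2$, these give $E_e\le O(\rho)$ and $E_e\ge-O(\rho)$ respectively. Choose $\rho$ so that the $O(\rho)$ term is at most $\zeta$. ∎

### 4.4 Proof of Lemma 4.3: Conservation along a Chain

Fix $u$, and write $q_i=q_{u_i}$ and $F_i=F_{u,i}$. We claim that $|q_i-q_{i+1}|<1$ for $1\le i\le64$.

Suppose that $q_i-q_{i+1}\ge1$. Then $F_i=2$ and $q_i\ge2$, so Lemma 4.2 gives $F_{i-1}\ge2-\zeta>0$. This implies $q_{i-1}>q_i\ge2$. Repeating the argument toward the head gives $F_0\ge2-64\zeta>1$, which is impossible.

Suppose instead that $q_{i+1}-q_i\ge1$. Then $F_i=-2$ and $q_i\le200$, so $F_{i-1}\le-2+\zeta<0$ and $q_{i-1}<q_i\le200$. Repeating gives $F_0<-1$, which is also impossible.

Since $q_{65}=100$, all chain prices lie in $(36,164)$. Both bounds of Lemma 4.2 therefore apply to every chain item, and $|F_{i-1}-F_i|\le\zeta$ for $1\le i\le64$. ∎

### 4.5 Extending to Reliable Prices

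*Proof of Corollary 1.3.* Put $\epsilon'=\epsilon/(4m)$ and $b=2001/\epsilon'$. Run a $(1/2-\epsilon')$-reliable algorithm on samples from the market above, with a last buyer of value zero appended. By Lemma 2.1, with probability $2/3$ its output is $(1/2-\epsilon')$-good and has $\pi_e\le1/2+\epsilon'$ for all $e$.

Giving each item to its closer yields welfare at least $bm$, while each sale contributes at most $(1+\epsilon')b$. Hence $\sum_e\pi_e\ge(1/2-2\epsilon')m$. Combined with the upper bounds, this gives $\pi_e\ge1/2-3m\epsilon'$ for every $e$. So the prices are $(1/2-\epsilon)$-median, and they yield a solution of the Pure-Circuit instance. ∎

## 5 Open Problems and Future Directions

Nearly half of the optimal welfare can be obtained from samples if values are bounded [FGL15], if exponential time is allowed [DKL+24], or if the guarantee is only in expectation over the prices [RS26]. We have shown that, for XOS buyers, no constant fraction can be obtained without some such relaxation.

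Our bound leaves open whether efficient reliable pricing must lose a factor $m^{\Omega(1)}$. For unit-demand buyers we exclude only fully polynomial schemes for welfare. Can reliable constant-competitive prices, or $\alpha$-median prices for some small constant $\alpha$, be found in polynomial time for these buyers? The same questions remain open for submodular buyers.
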